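# The Communication Complexity of Efficient Federated Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consortium that cannot pool its records would like the treatment-effect estimate and confidence interval that pooling would have given. We determine, up to logarithmic factors, how many bits this takes, including the cost of learning the nuisance functions. There are $M$ silos with $N$ records each, and $n=MN$. The propensity score and outcome regression have Hölder smoothness $\alpha d$ and $\beta d$ in dimension $d$, and the covariate density is only bounded above and below. Put $s=\alpha+\beta>1/2$, $\gamma=\max(\alpha,\beta)$ and $k_*=n^{1/(2s)}$. Outside a logarithmic window around $N=k_*$, the cost is $M$ bits when $N>k_*$, and
$$M+k_*+n\,\max\{N,n^{1/(1+4\gamma)}\}^{-2\gamma}$$
bits when $N<k_*$. A federated targeted maximum likelihood estimator attains the semiparametric efficiency bound at this cost. Below it, no protocol is root-$n$ consistent, even with unlimited interaction and free broadcasts. A polylogarithmic number of bits per silo therefore suffices for all $(M,N)$ if and only if $s\ge1$, which is twice the smoothness needed with pooled data. When the covariate density of the treated is known, we also obtain the minimax risk as a function of the budget.

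## 1. Introduction

Hospitals often need each other's patients to evaluate a treatment, and often cannot exchange patient records. Federated analysis replaces the records by messages. Its benchmark is the pooled analysis, which yields an asymptotically normal estimate with the smallest possible variance. The basic question is how much must be communicated to meet that benchmark.

Li, Wang and Gan (2026) federate targeted maximum likelihood estimation (TMLE; van der Laan and Rubin, 2006) for a general target. They show that slightly more than order $Mn$ bits make the numerical error of targeting negligible. Their analysis starts from an initial fit that all silos already share, and first-order inference rests on rate conditions assumed of the final fit. This leaves open what efficient inference costs from start to finish, and whether another method could do it more cheaply.

We answer both questions for the treatment-specific mean, and hence for the average treatment effect, under every Hölder smoothness above the pooled root-$n$ threshold. The estimator (Section 3) fits each nuisance function by gradient steps on fresh batches, either within silos or jointly, and then targets in one exchange. It is efficient with no assumption on any fitted quantity (Theorem 4.1).

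The converse (Theorem 4.2) covers all protocols. Silos may speak any number of times, in an order that depends on earlier messages. The main difficulty is that the nuisance functions can be rough enough for the transcript to reveal a great deal about each of them. We must show that it still reveals little about their inner product.

The two theorems give a phase diagram with a discontinuity. For $1/2<s<1$, the cost falls by a power of $n$ when the silo size crosses $k_*$. On the small-silo side, communication remains necessary because of the nuisance functions, although the target is a single number. Theorem 4.3 describes the accuracy available under smaller budgets. Section S.1 discusses earlier work, and Section S.2 contains the proofs.

## 2. Preliminaries

### 2.1. The target parameter and its model

A record is $O=(X,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. Let $f$ be the density of $X$, and write
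$$\pi(x)=P(A=1\mid X=x),\quad \mu(x)=E[Y\mid A=1,X=x],\quad a=1/\pi,\quad g=\pi f .$$
Fix $c_0\in(0,1/4]$, $C_0\ge1$ and $\alpha,\beta>0$. The model $\mathcal P$ consists of the laws for which $c_0\le f\le1/c_0$, $c_0\le\pi\le1-c_0$, and the Hölder norms of $\pi$ and $\mu$, of orders $\alpha d$ and $\beta d$, are at most $C_0$. Let $\mathcal P_0\subset\mathcal P$ be the submodel with $g\equiv1/2$. Throughout,
$$s=\alpha+\beta>1/2,\qquad \gamma=\max(\alpha,\beta),\qquad L=\lceil\log n\rceil .$$
For $s<1/2$, root-$n$ estimation is impossible even with pooled data (Robins et al., 2009).

Inner products and norms of functions are those of $L^2(g)$. The target and its efficient influence function are
$$\Psi(P)=E\mu(X)=\langle a,\mu\rangle,\qquad D=\varphi-\Psi(P),\qquad \varphi=\mu(X)+Aa(X)\{Y-\mu(X)\}.$$
If $\hat\varphi$ is formed from fixed functions $\hat a,\hat\mu$ in the same way, then
$$E\hat\varphi-\Psi(P)=-\langle\hat a-a,\hat\mu-\mu\rangle. \tag{1}$$
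We write $P_n$ for the pooled empirical measure. Constants $c,C$ depend only on $(d,\alpha,\beta,c_0,C_0)$. Limits are along arbitrary sequences $(M,N)$ with $n\to\infty$.

### 2.2. Protocols

The $n$ records are i.i.d. from $P$, and each silo holds $N$ of them. A *$B$-bit protocol* writes at most $B$ bits on a public board. The board and the public randomness determine who writes next and when to stop. Each bit may depend on the writer's records, the board, and public and private randomness. A server without data computes the estimate $\hat\psi$ from the final transcript $T$ and the public randomness. Anything the server might broadcast can be computed from these, so broadcasts are free.

## 3. Algorithms

### 3.1. Nuisance fits from fresh batches

A *resolution* is an integer $k=2^{dj}$, $j\ge0$. Let $\mathcal V_k$ be the space of piecewise polynomials of degree at most $\lceil\gamma d\rceil$ on the partition of $[0,1]^d$ into $k$ congruent cubes. Let $e_k(x)$ list a Lebesgue-orthonormal basis of $\mathcal V_k$ whose elements are each supported on one cube. Thus $e_k(x)$ has $O(1)$ nonzero entries and $\|e_k(x)\|^2\le Ck$. Write $h_{[k]}$ for the $L^2(g)$ projection of $h$ on $\mathcal V_k$. Taylor approximation gives
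$$\|a-a_{[k]}\|\le Ck^{-\alpha},\qquad \|\mu-\mu_{[k]}\|\le Ck^{-\beta}. \tag{2}$$

To fit $h\in\{a,\mu\}$, put $Y^a=1$ and $Y^\mu=AY$. Start from $\hat h_0=0$ and take $\lceil2c_0^{-3}\log n\rceil$ steps
$$\hat h_{t+1}=\hat h_t+\frac{c_0}{\nu}\sum_{i\in\mathcal B_t}\{Y_i^h-A_i\hat h_t(X_i)\}\,e_k(X_i)^\top e_k(\cdot), \tag{3}$$
where the batches $\mathcal B_t$ are disjoint and have size $\nu$. No record is reused, so the mean of the iterates follows population gradient descent exactly. The fit is then almost unbiased for $h_{[k]}$, although $g$ is unknown.

In a *local* fit, every silo runs (3) on its own records and sends nothing. In a *shared* fit, (3) is run once, and the silos post the nonzero entries of their gradient sums.

### 3.2. One exchange of targeting

Define
$$k_*=n^{1/(2s)},\qquad k_\circ=n^{1/(1+4\gamma)},$$
so that $k_\circ<k_*<n$. The *smoother* nuisance is the one with index $\gamma$, ties being broken arbitrarily. The other is the *rougher* nuisance. The rougher one is fitted at resolution $k=k_*L$ and the smoother one at resolution $k'\le k$, both rounded up to a resolution.

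| Case | Silo size | Rougher nuisance | Smoother nuisance | $k'$ |
|---|---|---|---|---|
| 1 | $N\ge k_*L^6$ | local | local | $k$ |
| 2 | $k_\circ\le N<k_*L^6$ | shared | local | $N/L^6$ |
| 3 | $N<k_\circ$ | shared | shared | $k_\circ$ |

The local and shared batch sizes are
$$\nu_0=\lfloor N/L^2\rfloor,\qquad \nu_1=\lceil L^3(k+nk'^{-2\gamma}+\sqrt n)\rceil .$$

**Algorithm 1.**

1. Fit the two nuisances as in the table, using disjoint, preassigned batches. Silo $m$ now holds functions $\hat a_m,\hat\mu_m$.
2. Each silo posts the sums of $\hat\mu_m$, $A\hat a_m$, $A\hat a_m(Y-\hat\mu_m)$ and $\hat\varphi_m^2$ over its unused records.
3. With $P'$ denoting the average over all unused records, the server returns
$$\hat\epsilon=\frac{P'[A\hat a(Y-\hat\mu)]}{P'[A\hat a]},\qquad \hat\psi=P'[\hat\mu+\hat\epsilon],\qquad \hat\sigma^2=P'\hat\varphi^2-\hat\psi^2 .$$

Transmitted numbers are rounded to multiples of $2^{-L^3}$, and $\hat\epsilon=0$ if its denominator vanishes. Step 3 is a TMLE step with fluctuation $\hat\mu+\epsilon$ and weighted loss $A\hat a(Y-\hat\mu-\epsilon)^2$. It solves the influence-function equation in one update.

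## 4. Theoretical Properties and Scope

### 4.1. The cost of efficiency

Put
$$B_*=M+k_*+n(N\vee k_\circ)^{-2\gamma}.$$

**Theorem 4.1 (Efficient federated TMLE).** *Uniformly over $P\in\mathcal P$, Algorithm 1 satisfies*
$$\hat\psi=\Psi(P)+P_nD+o_P(n^{-1/2}),\qquad \hat\sigma^2=ED^2+o_P(1).$$
*It uses $O(L)$ rounds and at most $B_*L^{C}$ bits for large $n$. If $N\ge k_*L^6$, it uses one round and $O(L^3)$ bits per silo.*

When $ED^2>0$, the Wald interval thus has the same asymptotic coverage and length as the efficient pooled interval.

**Theorem 4.2 (Necessary communication).** *There is a constant $C_1$ with the following property. Suppose that either*

*(i) $B/M\to0$, or*

*(ii) $N\le k_*L^{-C_1}$ and $B\le B_*L^{-C_1}$.*

*Then there is a sequence $t_n\to\infty$ such that, for large $n$, every $B$-bit protocol satisfies*
$$\sup_{P\in\mathcal P_0}P\{\sqrt n\,|\hat\psi-\Psi(P)|\ge t_n\}\ge1/3 .$$

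The three terms of $B_*$ have different origins. A constant fraction of the silos must speak, which costs $M$. The bias falls to $n^{-1/2}$ only at resolution $k_*$, and when no silo can work at that resolution alone, about one bit per cube must be sent. The last term pays for correlating the two nuisances at resolutions that are too fine for one silo but still carry substantial signal.

All three terms matter. For $\alpha=\beta=2/5$ and $N=n^t$, the cost is $n^{b+o(1)}$ with the following exponent.

| $t$ | $[0,\frac4{13}]$ | $[\frac4{13},\frac5{13}]$ | $[\frac5{13},\frac{15}{32}]$ | $[\frac{15}{32},\frac58)$ | $(\frac58,1]$ |
|---|---|---|---|---|---|
| $b$ | $1-t$ | $\frac9{13}$ | $1-\frac45t$ | $\frac58$ | $1-t$ |

At $t=5/8$ the exponent drops from $5/8$ to $3/8$.

**Corollary 4.1 (Smoothness threshold).** *If $s\ge1$, then $ML^C$ bits suffice for efficiency for all $(M,N)$. If $1/2<s<1$ and $M=N$, then root-$n$ consistency requires $Mn^{(1-s)/(2s)}L^{-C}$ bits.*

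### 4.2. Accuracy under smaller budgets

For a resolution $k$, define
$$\rho_k=\min\left\{k^{-2s},\ \frac{k}{nN},\ \frac{k}{nB}+\frac{k^{-2\gamma}}{B},\ \frac{k}{nB}+\frac{k}{B^2}\right\},\qquad \rho=\frac1n+\max_{k\le n}\rho_k .$$

**Theorem 4.3 (Minimax risk).** *For large $n$ and $ML^3\le B\le n$,*
$$cL^{-13}\rho\ \le\ \inf_{B\text{-bit protocols}}\ \sup_{P\in\mathcal P_0}E\{\hat\psi-\Psi(P)\}^2\ \le\ CL^{8}\rho .$$

The four entries of $\rho_k$ correspond to ignoring resolution $k$, treating it within silos, sharing one nuisance, and sharing both. Up to logarithms, no use of interaction improves on the best of these four choices at each resolution.

### 4.3. Scope

The results hold for the average treatment effect when both outcome regressions have smoothness $\beta d$. The upper bounds are applied to each arm, and the control outcome is zero in our lower-bound construction. For Theorem 4.3 this uses the version of the problem in which the control mean is known; Theorems 4.1 and 4.2 need no such restriction.

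We count each posted bit once. Li, Wang and Gan (2026) charge a broadcast on every link. Our lower bounds hold under their accounting, and so does the upper bound when $N\ge k_*L^6$. For smaller silos we do not determine the per-link cost. Algorithm 1 uses the smoothness indices and $c_0$. It carries no privacy guarantee, since a sparse gradient can reveal an individual record.

## 5. Conclusion

Efficient inference on a treatment effect has a sharp communication cost, and a federated TMLE attains it up to logarithms. Root-$n$ consistency and full efficiency cost the same at this level of precision. Targeting takes four numbers per silo, and all further communication goes to the nuisance functions. Adaptation to unknown smoothness, heterogeneous silos, and the behavior inside the window around $N=k_*$ remain open.

---

# Supplement

## S.1. Related work

The pooled theory is due to Robins et al. (2008, 2009), and our hard instances follow their bump construction with $g$ held fixed. Mukherjee, Newey and Robins (2017) obtain efficiency for $s>1/2$ without smoothness of $f$, by expanding an inverse Gram matrix. Recursion (3) implements a Neumann series to the same end. Fitting the nuisances on separate samples is the double cross-fitting of Newey and Robins (2018). McGrath and Mukherjee (2022) study how the two resolutions should be tuned. The weighted fluctuation in Algorithm 1 is standard in TMLE.

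Zhao, Cheng and Liu (2016), Wang, Su and Wang (2021) and Li, Wang and Gan (2026) analyze particular distributed semiparametric procedures. Bit lower bounds are known for estimating a whole vector or function; see Braverman et al. (2016), Barnes, Han and Özgür (2020), Szabó and van Zanten (2020), Acharya et al. (2023) and Yuan, Guo and Huang (2025). Lemma S.2 collects standard tools from that literature. To our knowledge, the communication complexity of efficient estimation with nonparametric nuisances had not been determined.

Publishing a small sample and correlating it with a large one is an idea used by Diakonikolas et al. (2019) for testing, as is counting collisions within machines. Their communication lower bounds assume that no machine is revisited. Butucea, Rohde and Steinberger (2023) use a related two-stage scheme for a quadratic functional under local privacy.

The closest lower bounds are those for Gap-Hamming (Chakrabarti and Regev, 2012) and two-party correlation estimation (Hadar et al., 2019, building on Liu, Cuff and Verdú, 2017). From that line of work we take the idea of measuring how much a transcript reduces mutual information, and of exposing two vectors in opposite orders. There, each party holds one of the two vectors. Here every silo sees noisy samples of both, so conditioning on the transcript makes the vectors dependent. Propositions S.3 and S.4 handle that dependence.

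## S.2. Proofs of all results

Throughout, $n$ is large and information is measured in nats.

### S.2.1. Proof of Theorem 4.1

**Lemma S.1.** *Let $\hat h$ be the output of (3) with $k\le c\nu$, and put $\xi=\hat h-E\hat h$. Then, for every fixed function $z$,*
$$\|E\hat h-h_{[k]}\|\le Cn^{-2},\quad E\langle\xi,z\rangle^2\le\frac{C\|z\|^2}{\nu},\quad E\|\xi\|^2\le\frac{Ck}{\nu},\quad \sup_xE\hat h(x)^2\le C .$$

*Proof.* Let $\vartheta_t$ and $\vartheta$ be the coefficient vectors of $\hat h_t$ and $h_{[k]}$. The matrix $\Sigma=\int e_ke_k^\top g$ is block diagonal over cubes, and $G=I-c_0\Sigma$ satisfies $0\preceq G\preceq(1-c_0^3)I$. Since $E[Y^he_k(X)]=\Sigma\vartheta$ and each batch is independent of the current iterate, $E\vartheta_t=(I-G^t)\vartheta$. This proves the first bound. Each block of $\vartheta$ has norm at most $Ck^{-1/2}$, so also $\sup_x|E\hat h_t(x)|\le C$.

Put $v_t=\|\operatorname{Cov}\vartheta_t\|_{\rm op}$. Then $E\hat h_t(x)^2\le C(1+kv_t)$. The law of total covariance gives, for a fresh record,
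$$\operatorname{Cov}\vartheta_{t+1}\preceq G(\operatorname{Cov}\vartheta_t)G+\nu^{-1}E\big[\{Y^h-A\hat h_t(X)\}^2e_k(X)e_k(X)^\top\big].$$
Hence $v_{t+1}\le(1-c_0^3)v_t+C(1+kv_t)/\nu$. For small $k/\nu$, induction gives $v_t\le C/\nu$. The other three bounds follow. ∎

*Communication and rounding.* One gradient step multiplies magnitudes and perturbations by at most $n^C$. All transmitted numbers are therefore bounded by $e^{CL^2}$ and take $O(L^3)$ bits. Rounding changes the sums in Step 2 by at most $e^{CL^2}2^{-L^3}=o(1/n)$, so we may ignore it.

Case 1 costs $O(ML^3)$ bits. Cases 2 and 3 cost $O(ML^3+\nu_1L^4)$. In these two cases $\sqrt n\le L^3\sqrt{Mk_*}\le L^3B_*$, so $\nu_1\le B_*L^C$. They also have $\nu_1\le n^{1-c}$.

Thus only $o(n)$ records are used for fitting. If $w_m$ is the fraction of the unused records held by silo $m$, then $w_m\le2/M$. Every fit has diverging resolution and a vanishing ratio of resolution to batch size. By (2) and Lemma S.1, every fit is consistent in mean square.

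*The empirical-process term.* We have
$$\hat\varphi_m-\varphi=(\hat\mu_m-\mu)(1-A\hat a_m)+A(\hat a_m-a)(Y-\mu).$$
The two fits are independent and $\sup_xE\hat a_m(x)^2\le C$, so $E(\hat\varphi_m-\varphi)^2\to0$. Conditioning on the fits and using (1) gives
$$P'\hat\varphi=P_n\varphi-\Delta+o_P(n^{-1/2}),\qquad \Delta=\sum_mw_m\langle\hat a_m-a,\hat\mu_m-\mu\rangle. \tag{4}$$
Since $\varphi$ is bounded, also $P'\hat\varphi^2=E\varphi^2+o_P(1)$.

*The remainder.* Call the rougher nuisance $u$ and the smoother one $v$. Let $\xi_m,\xi_m'$ be their centered fits. Because $\hat v_m\in\mathcal V_k$ is orthogonal to $u_{[k]}-u$,
$$\Delta=\langle u_{[k]}-u,v_{[k]}-v\rangle+\Big\langle\sum_mw_m\xi_m,\,v_{[k']}-v\Big\rangle+\sum_mw_m\langle\xi_m,\xi'_m\rangle+O_P(n^{-2}).$$
The first term is $O(k^{-s})=o(n^{-1/2})$. By Lemma S.1 and independence of the local fits, the second moments of the next two terms are bounded by constants times the following.

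| Case | Second term | Third term |
|---|---|---|
| 1 | $k^{-2\gamma}/(M\nu_0)$ | $k/(M\nu_0^2)$ |
| 2 | $k'^{-2\gamma}/\nu_1$ | $k'/(\nu_1M\nu_0)$ |
| 3 | $k'^{-2\gamma}/\nu_1$ | $k'/\nu_1^2$ |

Every entry is $o(1/n)$. For the last one, use $k'^{1+4\gamma}\asymp n$. Hence $\Delta=o_P(n^{-1/2})$.

*The targeting step.* By definition,
$$\hat\psi-P'\hat\varphi=(P'\hat\varphi-P'\hat\mu)\{1/P'[A\hat a]-1\}.$$
Put $\tau^2=L^2/n$ in Case 1 and $\tau^2=L^2/n+1/\nu_1$ otherwise. Constants belong to every $\mathcal V_k$, so Lemma S.1 gives
$$P'[A\hat a]-1=\sum_mw_m\langle\hat a_m-a,1\rangle+O_P(n^{-1/2})=O_P(\tau).$$
If $\mu$ is fitted at resolution $l\ge k'$, then $\langle\mu_{[l]}-\mu,a\rangle=\langle\mu_{[l]}-\mu,a-a_{[l]}\rangle=O(k'^{-s})$. In the same way as above, $P'\hat\mu-\Psi(P)=O_P(\tau+k'^{-s})$. Therefore
$$\hat\psi-P'\hat\varphi=O_P(\tau^2+\tau k'^{-s})=o_P(n^{-1/2}),$$
by the choice of $\nu_1$ and because $s\ge\gamma$. Together with (4), this proves both expansions. All bounds used are uniform over $\mathcal P$. ∎

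### S.2.2. Reduction to a sign experiment

Fix a resolution $k$ with $10NL\le k\le n$. Let $\chi\neq0$ be smooth and compactly supported in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_j$ be its copy on cube $j$, with the same height. For $\theta,\eta\in[-1,1]^k$, define $P_{\theta,\eta}$ by drawing $A$ from a fair coin and proceeding as follows.

- If $A=0$, then $X$ has density $1+\delta_1\sum_j\theta_j\chi_j$, and $Y=0$.
- If $A=1$, then $X$ is uniform, and $Y$ is Bernoulli with mean $\{1+\delta_2\sum_j\eta_j\chi_j(X)\}/2$.

Here $g\equiv1/2$ and $a=2+\delta_1\sum_j\theta_j\chi_j$. We always take $\delta_1=o(k^{-\alpha}/L)$ and $\delta_2=o(k^{-\beta}/L)$. Then $P_{\theta,\eta}\in\mathcal P_0$, and
$$\Psi(P_{\theta,\eta})=\frac12+\frac{\delta_1\delta_2\int\chi^2}{4}\cdot\frac1k\sum_j\theta_j\eta_j. \tag{5}$$

Put $p=10NL/k\le1$. In the *sign experiment*, silo $m$ holds two strings $U_{mj},V_{mj}$ of signs for each cell $j\le k$. Their lengths are independent copies of $\min\{\mathrm{Poisson}(p),L\}$. Given the parameters and lengths, all signs are independent. Those in $U_{mj}$ have mean $\delta_1\theta_j$, and those in $V_{mj}$ have mean $\delta_2\eta_j$. Write $Z_{mj}=(U_{mj},V_{mj})$, and omit an index to collect over it. Note that
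$$Mp=10Ln/k\ge10L,\qquad Mkp^2=100L^2nN/k. \tag{6}$$

A silo can simulate its $N$ records from $Z_m$ without knowing $(\theta,\eta)$. It lists the signs of each type in random order, with their cells, and tosses a fair $A$ for each record. If $A=0$, it takes the next pair $(j,U)$, draws $X$ from the density $k(1+U\chi_j)$ on cube $j$, and sets $Y=0$. If $A=1$, it takes the next pair $(j,V)$, draws $X$ uniformly on cube $j$, and draws a binary $Y$ with mean $\{1+V\chi_j(X)\}/2$.

This simulation is exact unless some Poisson length exceeds $L$ or some list has fewer than $N$ entries. The probability of failure is at most $2Mk/L!+2Mn^{-5}=o(1)$. We may condition on all auxiliary randomness, since it is independent of the signs and parameters. It therefore suffices to bound total variation distances uniformly over deterministic $B$-bit protocols in the sign experiment.

For such a protocol, each event $\{T=t\}$ is a product $\bigcap_m\{Z_m\in\mathcal A_m^t\}$. In particular, the silos are independent given $(\theta,\eta,T)$.

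**Lemma S.2.** *In (a) and (b), fix $(\theta,\eta)$.*

*(a) $\sum_mI(Z_m;T)\le B$.*

*(b) Split each $Z_m$ into independent pieces and order them. For each piece $i$, let $h_i$ be a centered function of it with $|h_i|\le b$. Let $\bar h_i$ be its conditional mean given $T$ and the earlier pieces of the same silo. Then $\sum_iE\bar h_i^2\le2b^2B$, the sum running over all silos.*

*(c) If random variables $R_i\ge1/2$ and their product $R$ all have mean one, then*
$$E\Big(\frac{R-1}{R+1}\Big)^2\le2\sum_iE(R_i-1)^2 .$$

*Proof.* By independence, the sum in (a) is at most $I(Z;T)\le H(T)\le B$. Part (b) follows from Pinsker's inequality, the chain rule and (a). In (c), the left side is at most $2E(\sqrt R-1)^2=4E(1-\sqrt R)\le-2E\log R$. Now use $-\log z\le1-z+(z-1)^2$ for $z\ge1/2$. ∎

We also use the Donsker–Varadhan inequality $E_Ph\le\mathrm{KL}(P\|Q)+\log E_Qe^h$.

### S.2.3. Detecting a weak aligned signal

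**Proposition S.3.** *Let $\delta_2\le\delta_1$, and let $\theta$ be uniform on $\{\pm1\}^k$. Let $\eta=\theta$ under $\mathbb P$ and $\eta=0$ under $\mathbb Q$. Then*
$$\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le CL^6\delta_1^2\delta_2^2\,\frac{n(N+B)}k+\frac Cn .$$

*Proof.* Unmarked expectations, entropies and informations refer to $\mathbb P$.

*Step 1: one silo at a time.* The collection $U$ has the same law under both hypotheses. Also $\mathbb Q(T=t\mid U)=\prod_mq_m(t,U_m)$, where $q_m(t,U_m)=\mathbb Q(Z_m\in\mathcal A_m^t\mid U_m)$. Hence
$$\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le-H(T\mid U)-\sum_mE\log q_m(T,U_m).$$
Given $(U,V_{-m})$ and the preceding bits, only a bit written by silo $m$ can be random. The chain rule over bits therefore gives $\sum_mH(T\mid U,V_{-m})\le H(T\mid U)$. So the divergence is at most $\sum_m K_m$, where
$$K_m=E\,\mathrm{KL}(\mathbb P_{T\mid W}\|\mathbb Q_{T\mid W}),\qquad W=(U,V_{-m}).$$

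*Step 2: one cell at a time.* Fix $m$, and let $W_j$ be the part of $W$ in cell $j$. Since $T$ is a function of $(V_m,W)$,
$$K_m=E\,\mathrm{KL}(\mathbb P_{V_m\mid W}\|\mathbb Q_{V_m})-E\,\mathrm{KL}(\mathbb P_{V_m\mid W,T}\|\mathbb Q_{V_m\mid W,T}).$$
The law $\mathbb Q_{V_m\mid W,T}$ depends only on $(U_m,T)$. The subtracted term is thus at least
$$I(V_m;W\mid U_m,T)\ge\sum_jI(V_{mj};W_j\mid\mathcal C_j),\qquad \mathcal C_j=(T,U_m,V_{m,<j},W_{>j}).$$
The cells are independent, so
$$K_m\le\sum_j\mathrm{KL}(\mathbb P_{V_{mj}}\|\mathbb Q_{V_{mj}})+\sum_j\big\{I(V_{mj};W_j)-I(V_{mj};W_j\mid\mathcal C_j)\big\}. \tag{7}$$
For a string of length $l$, the chi-squared divergence between its two laws is $\{(1+\delta_2^2)^l+(1-\delta_2^2)^l\}/2-1$. This vanishes for $l\le1$, and $l\ge2$ has probability at most $p^2$. Summed over $m$, the first term of (7) is at most $CL^2\delta_2^4Mkp^2$.

*Step 3: the loss of information in a cell.* Fix $j$, and put
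$$x=E[\theta_j\mid V_{mj}],\qquad y=E[\theta_j\mid W_j].$$
Then $|x|\le2L\delta_2\mathbf 1\{V_{mj}\ne\emptyset\}\le1/2$. Let $\tilde{\mathbb P}$ be the law obtained by replacing $V_{mj}$ with an independent draw from its marginal before running the protocol. The density $d\mathbb P/d\tilde{\mathbb P}$ is $1+\theta_jx$ on $(\theta,Z)$, and $1+xy$ on $Z$.

Under $\tilde{\mathbb P}$, given $(U_m,V_{m,<j},W_{>j})$, the collections $V_{m,\ge j}$ and $W_{\le j}$ are independent. The event $\{T=t\}$ constrains them separately. Hence $V_{mj}$ and $W_j$ are independent given $\mathcal C_j$ under $\tilde{\mathbb P}$. Write $x_i=\tilde E[x^i\mid\mathcal C_j]$ and $y_i=\tilde E[y^i\mid\mathcal C_j]$ for $i=1,2$.

We have $I(V_{mj};W_j)=E\log(1+xy)$. Given $\mathcal C_j$, apply Donsker–Varadhan with $h=\log(1+xy)$ to the joint law of $(V_{mj},W_j)$ and the product of its marginals. Using $\log(1+z)\le z$, the braces in (7) are at most
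$$E\big\{E[x\mid\mathcal C_j]\,E[y\mid\mathcal C_j]\big\}=\tilde E\,\frac{(x_1+x_2y_1)(y_1+y_2x_1)}{1+x_1y_1}.$$
Now $x_1y_1/(1+x_1y_1)\le x_1y_1$, and $\tilde E[x_1y_1]=\tilde E[xy]=0$. Also $2|x_1y_1|x_2y_2\le x_1^2y_2+x_2y_1^2$, and the denominator is at least $1/2$. The braces are therefore at most
$$3\tilde E[x_1^2y^2]+3\tilde E[x^2y_1^2]. \tag{8}$$

*Step 4: the first term of (8).* Let $n_j$ be the total number of signs in cell $j$. By (6) and a Chernoff bound, $\mathbb P(n_j>6Mp)\le n^{-20}$. The variable $y$ is the hyperbolic tangent of a weighted sum of signs, with weights at most $2\delta_1$. Given $\theta_j$ and the lengths, this sum has mean at most $2n_j\delta_1^2$ in absolute value. Hoeffding's inequality and $|y|\le1$ give $y^2\le CLMp\delta_1^2$ outside an event of probability $2n^{-3}$. The same holds under $\tilde{\mathbb P}$.

Refine $\mathcal C_j$ to $\mathcal G=(T,\theta,W,V_{m,<j})$, and put $x'=\tilde E[x\mid\mathcal G]$. The function $h=x/(1+\theta_jx)$ of $V_{mj}$ is centered under $\mathbb P$ given $\theta$, and $E[h\mid\mathcal G]=x'/(1+\theta_jx')$. Thus
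$$\tilde Ex_1^2\le\tilde Ex'^2\le C\,E\big(E[h\mid\mathcal G]\big)^2 .$$
The other silos' data can be dropped from $\mathcal G$ in the last expression. Apply Lemma S.2(b) with the order $U_m,V_{m1},\dots,V_{mk}$. It gives $\sum_{m,j}\tilde Ex_1^2\le CL^2\delta_2^2B$. Consequently,
$$\sum_{m,j}\tilde E[x_1^2y^2]\le CL^3\delta_1^2\delta_2^2MpB+C/n .$$

*Step 5: the second term of (8).* Conditional independence gives $y_1=\tilde E[\theta_j\mid\mathcal C_j,V_{mj}]$. By Jensen's inequality, we may replace $y_1$ by $y'=\tilde E[\theta_j\mid T,\theta_{-j},Z_m,W_{>j}]$.

For strings in cell $j$, let $\lambda(\cdot)$ be the likelihood ratio of $-\theta_j$ against $\theta_j$ under $\mathbb P$. On one silo's strings, $|\lambda-1|\le CL\delta_1$. Define
$$R_{lj}=E[\lambda(Z_{lj})\mid\theta,T,Z_{l,>j}],\qquad R=\prod_{l\ne m}R_{lj}.$$
By the product form of $\{T=t\}$, the posterior odds of $-\theta_j$ against $\theta_j$ that define $y'$ equal $\lambda(U_{mj})R$. Hence
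$$|y'|\le CL\delta_1\mathbf 1\{U_{mj}\ne\emptyset\}+|R-1|/(R+1).$$
Under $\mathbb P$, given $(\theta,Z_m,W_{>j})$, the variable $R$ and each of its factors have mean one. Use $\tilde{\mathbb P}\le2\mathbb P$, apply Lemma S.2(c) conditionally, and note that $\sum_m\mathbf 1\{V_{mj}\neq\emptyset\}\le n_j$. This yields
$$\sum_{m,j}\tilde E[x^2y_1^2]\le CL^2\delta_2^2\Big\{L^2\delta_1^2Mkp^2+\sum_{l,j}E\big[n_j(R_{lj}-1)^2\big]\Big\}.$$
Lemma S.2(b), with the cells in decreasing order, gives $\sum_{l,j}E(R_{lj}-1)^2\le CL^2\delta_1^2B$. By the tail bound on $n_j$, the last display is at most $CL^4\delta_1^2\delta_2^2(Mkp^2+MpB)+C/n$.

Adding the bounds from Steps 2, 4 and 5 and substituting (6) proves the proposition. ∎

### S.2.4. Estimating the correlation of two strong signals

**Proposition S.4.** *Let $\delta_1=\delta_2=\delta$. Under $\mathbb P_r$, let the pairs $(\theta_j,\eta_j)\in\{\pm1\}\times[-1,1]$ be i.i.d. with density $(1+r\theta_j\eta_j)/4$. For $0\le r\le1/2$, the Fisher information of $T$ about $r$ satisfies*
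$$\mathcal I(r)\le CL^5\big(\delta^2B+\delta^4nN/k\big).$$

The proof subtracts from the score a variable that has mean zero given $T$. That variable comes from moving $\eta$ along the part of $\theta$ that the transcript cannot predict.

*Proof.* All derivatives are in $\eta$. Write $\ell=\log\mathbb P(T\mid\theta,\eta)=\sum_m\ell_m$, where $\ell_m$ is the logarithm of $\mathbb P(Z_m\in\mathcal A_m^t\mid\theta,\eta)$ evaluated at $t=T$. For each attainable transcript, these probabilities are strictly positive polynomials on $[-1,1]^k$. Define
$$y_j=\frac{\theta_j}{1+r\theta_j\eta_j},\qquad u_j=\frac{1-\eta_j^2}{2}\,y_j,\qquad \mathcal F_j=\sigma(T,\eta,\theta_{>j}),$$
$$\bar y_j=E[y_j\mid\mathcal F_j],\qquad \bar u_j=E[u_j\mid\mathcal F_j],\qquad v=u-\bar u .$$
Then $|u_j|\le1$, $|\bar u_j|\le|\bar y_j|$ and $|v_j|\le2$. The score of the prior is $S=\sum_j\eta_jy_j$, and $\mathcal I(r)=E(E[S\mid T])^2$.

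*Step 1: two first-order bounds.* For a sign $V$ in $V_{mj}$, put $\zeta(V)=V/(1+\delta\eta_jV)$. Let $\zeta_{mj}$ be the sum of these over the string. It is centered given the parameters, and $|\zeta_{mj}|\le2L$. We have $\partial_j\ell=\delta\sum_mE[\zeta_{mj}\mid\theta,\eta,T]$. The summands are orthogonal, because given the parameters the silos are independent both with and without conditioning on $T$. Lemma S.2(b) and Jensen's inequality give $E\|\nabla\ell\|^2\le CL^2\delta^2B$.

Next, let $F_\pm$ be the likelihood of $T$ with $\theta_j$ set to $\pm1$. Then
$$\big|E[y_j\mid\theta_{-j},\eta,T]\big|=\frac{|F_+-F_-|}{(1+r\eta_j)F_++(1-r\eta_j)F_-}\le\frac{2|R-1|}{R+1}.$$
Here $R=\prod_mE[\lambda(U_{mj})\mid\theta,\eta,T]$, and $\lambda$ is the likelihood ratio for flipping $\theta_j$. Parts (c) and (b) of Lemma S.2, with Jensen's inequality, now bound $E\|\bar y\|^2$ in the same way. Thus
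$$E\|\nabla\ell\|^2+E\|\bar y\|^2\le CL^2\delta^2B. \tag{9}$$

*Step 2: integration by parts.* Given $(\theta,T)$, the density of $\eta$ is proportional to $e^{-H}$, where $H=H_0-\ell$ and $H_0=-\sum_j\log(1+r\theta_j\eta_j)$. For a smooth vector field $z$, put $\mathsf d(z)=z^\top\nabla H-\operatorname{div}z$.

Suppose that each $z_j$ vanishes on the faces $\eta_j=\pm1$, as is true of $u$, $\bar u$ and $v$. Then, conditionally on $(\theta,T)$ and for smooth $G$,
$$E[\mathsf d(z)G]=E[z^\top\nabla G],\qquad E\,\mathsf d(z)^2=E\big[z^\top(\nabla^2H)z+\operatorname{tr}\{(\nabla z)^2\}\big]. \tag{10}$$
The first identity is integration by parts. For the second, take $G=\mathsf d(z)$ and use
$$z^\top\nabla\mathsf d(z)=z^\top(\nabla^2H)z+\operatorname{tr}\{(\nabla z)^2\}+\mathsf d((z\cdot\nabla)z).$$
The field $(z\cdot\nabla)z$ satisfies the same boundary condition, so the last term has mean zero.

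By (10), $E[\mathsf d(v)\mid T]=0$. Direct calculation gives $\mathsf d(u)=S-u^\top\nabla\ell$. Hence
$$\mathcal I(r)\le E\{S-\mathsf d(v)\}^2=E\{\mathsf d(\bar u)+u^\top\nabla\ell\}^2 .$$
Expand the square using (10). Since $u$ does not depend on $T$, the information identity gives $E(u^\top\nabla\ell)^2=-E[u^\top(\nabla^2\ell)u]$. The three terms containing $\nabla^2\ell$ combine, and we obtain
$$\mathcal I(r)\le-E[v^\top(\nabla^2\ell)v]+E\Big[\bar u^\top(\nabla^2H_0)\bar u+2\sum_j\bar u_j(\partial_ju_j)(\partial_j\ell)\Big]+E\sum_{j,l}(\partial_l\bar u_j)^2. \tag{11}$$
The matrix $\nabla^2H_0$ is diagonal and bounded, and so is $\nabla u$. By (9), the middle term is at most $CL^2\delta^2B$.

*Step 3: the last term of (11).* Differentiating the conditional mean gives
$$\partial_l\bar u_j=\mathbf 1\{l=j\}E[\partial_ju_j\mid\mathcal F_j]+rE[v_jy_l\mid\mathcal F_j]+E[v_j\,\partial_l\ell\mid\mathcal F_j].$$
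The $\sigma$-fields $\mathcal F_j$ decrease in $j$. The variable $v_j$ is bounded, $\mathcal F_{j-1}$-measurable, and centered given $\mathcal F_j$. For any square-integrable $G$, it follows that
$$\sum_jE\big(E[v_jG\mid\mathcal F_j]\big)^2\le4\sum_jE\big(E[G\mid\mathcal F_{j-1}]-E[G\mid\mathcal F_j]\big)^2\le4EG^2. \tag{12}$$
Taking $G=\partial_l\ell$ handles the third term of $\partial_l\bar u_j$. The sum of the first two terms has three forms.

- If $l>j$, it vanishes, because $y_l$ is $\mathcal F_j$-measurable.
- If $l<j$, it equals $rE[v_j\bar y_l\mid\mathcal F_j]$, because $v_j$ is $\mathcal F_l$-measurable. Apply (12) with $G=\bar y_l$.
- If $l=j$, it equals $-(\eta_j+r\bar u_j)\bar y_j$, because $\partial_ju_j=-\eta_jy_j-ru_jy_j$.

By (9), the last term of (11) is at most $CL^2\delta^2B$.

*Step 4: the Hessian, silo by silo.* Put $J_{mj}=\zeta_{mj}^2-\sum_{V\in V_{mj}}\zeta(V)^2$. Differentiating $\ell_m$ twice gives
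$$-\delta^{-2}E[v^\top(\nabla^2\ell_m)v]=\sum_jE[v_j^2(\zeta_{mj}^2-J_{mj})]-E\operatorname{Var}(v^\top\zeta_m\mid\theta,\eta,T). \tag{13}$$
Let $\mathcal K=\sigma(T,\eta,U_m)$. By the product form of $\{T=t\}$, the variables $\theta$ and $V_m$ are independent given $\mathcal K$. Hence so are $v$ and $\zeta_m$. Conditioning additionally on $U_m$ can only reduce the expected variance in (13), which is therefore at least
$$E\operatorname{tr}\{\operatorname{Cov}(v\mid\mathcal K)\operatorname{Cov}(\zeta_m\mid\mathcal K)\}.$$

For any random vectors $z,z'$ with finite second moments,
$$\operatorname{tr}(\operatorname{Cov}z\,\operatorname{Cov}z')\ge\sum_jE\operatorname{Var}(z_j\mid z_{>j})\;E\operatorname{Var}(z'_j\mid z'_{<j}). \tag{14}$$
To see this, use Gram–Schmidt in opposite orders to write $\operatorname{Cov}z=GG^\top$ with $G$ upper triangular, and $\operatorname{Cov}z'=G'G'^\top$ with $G'$ lower triangular. The squared diagonal entries are residual variances of linear regressions, so they dominate the variances in (14). The trace is the squared Frobenius norm of the triangular matrix $G^\top G'$, whose diagonal entries are $G_{jj}G'_{jj}$.

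Define
$$\hat v_{mj}=E[v_j\mid\mathcal K,\theta_{>j}],\qquad t_{mj}=E[\hat v_{mj}^2\mid\mathcal K],\qquad \hat\zeta_{mj}=E[\zeta_{mj}\mid\mathcal K,V_{m,<j}].$$
Apply (14) given $\mathcal K$ to $v$ and $\zeta_m$. Since $v_{>j}$ is determined by $(\mathcal K,\theta_{>j})$, the two factors are at least the nonnegative quantities $E[v_j^2\mid\mathcal K]-t_{mj}$ and $E[\zeta_{mj}^2-\hat\zeta_{mj}^2\mid\mathcal K]$. By conditional independence, the leading product cancels $E[v_j^2\zeta_{mj}^2]$ in (13). Summing over silos leaves
$$-\delta^{-2}E[v^\top(\nabla^2\ell)v]\le4\sum_{m,j}E\hat\zeta_{mj}^2+4L^2\sum_{m,j}E\big[t_{mj}\mathbf 1\{V_{mj}\ne\emptyset\}\big]-\sum_{m,j}E[v_j^2J_{mj}]. \tag{15}$$

*Step 5: the three terms of (15).* Conditioning also on $\theta$ does not change $\hat\zeta_{mj}$. By Lemma S.2(b), the first term is at most $CL^2B$.

For the second term, put $I_m=I(Z_m;T\mid\theta,\eta)$, so that $\sum_mI_m\le B$. We have $\hat v_{mj}=E[u_j\mid\mathcal F_j,U_m]-E[u_j\mid\mathcal F_j]$. Pinsker's inequality and the chain rule give
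$$\sum_jEt_{mj}\le2I(\theta;U_m\mid\eta,T)\le2I(\theta;U_m\mid\eta)+2I_m\le2kp\delta^2+2I_m .$$
Now apply Donsker–Varadhan to the law of $V_m$ given $\mathcal K$ and its law given $\eta$. Their expected divergence is $I(V_m;T\mid\theta,\eta,U_m)\le I_m$. Under the second law, the strings are nonempty independently, each with probability at most $p$. The $t_{mj}$ are $\mathcal K$-measurable and lie in $[0,4]$, so
$$\sum_jE\big[t_{mj}\mathbf 1\{V_{mj}\ne\emptyset\}\big]\le I_m+Cp\sum_jEt_{mj}.$$
The second term of (15) is thus at most $CL^2(B+\delta^2Mkp^2)$.

For the third term, the $J_{mj}$ are independent and centered given $(\theta,\eta)$. They vanish on strings of length at most one, so $EJ_{mj}^2\le CL^4p^2$. We may replace $v_j^2$ by $v_j^2-u_j^2$, whose absolute value is at most $3|\bar u_j|$. Cauchy–Schwarz and (9) bound the term by
$$C(L^2\delta^2B)^{1/2}(L^4Mkp^2)^{1/2}\le CL^3(B+\delta^2Mkp^2).$$

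Substituting into (15) and (11), and using (6), proves the proposition. ∎

### S.2.5. The lower bound at one resolution

**Proposition S.5.** *If $B\ge M$ and the resolution $k$ satisfies $10NL\le k\le n$, then every $B$-bit protocol has*
$$\sup_{P\in\mathcal P_0}P\big[\{\hat\psi-\Psi(P)\}^2\ge cL^{-13}\rho_k\big]\ge1/3 .$$

*Proof.* Suppose that two priors give transcript laws at total variation distance $o(1)$, and place $\Psi$, with probability $1-o(1)$, in sets at distance $2\tau$. Then the usual reduction to testing shows that an error of at least $\tau$ has probability at least $1/3$ under some $P$. We exhibit two such pairs of priors. Put
$$\rho'=\min\Big\{k^{-2s},\frac{k}{n(N+B)}\Big\},\qquad \omega=\min\Big\{k^{-2\gamma},\frac kB,\frac{kB}{nN}\Big\},$$
so that $\rho_k\le2\rho'+\min\{k^{-2s},\omega/B\}$.

*First pair.* Take $\delta_1=tk^{-\alpha}$ and $\delta_2=tk^{-\beta}$, with $t^4=L^{-7}k^{2s}\rho'$. The sign experiment and (5) are symmetric in the two types of sign, so we may assume $\delta_2\le\delta_1$. Proposition S.3 bounds the divergence by $C/L$. By (5), the squared separation is of order $L^{-7}\rho'$.

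If $\omega B<4L$, then $\omega/B<4L/B^2\le k/(nB)$, since $B\ge n/N$ and $k\ge10NL$. Also $\omega/B\le k/(nN)$. In this case $\rho_k\le4\rho'$, and the first pair suffices.

*Second pair.* If $\omega B\ge4L$, take $\delta^2=L^{-7}\omega$ and $r^2=L/(\omega B)\le1/4$. Then $\delta^2nN/k\le B$. By Proposition S.4, the total variation distance between the transcript laws under $\mathbb P_0$ and $\mathbb P_r$ is at most
$$\int_0^r\sqrt{\mathcal I(t)}\,dt\le Cr(L^5\delta^2B)^{1/2}=CL^{-1/2}.$$
The average $k^{-1}\sum_j\theta_j\eta_j$ has mean $0$ under the first prior and $r/3$ under the second. Its variance is at most $1/k\le r^2/L$ under both. By Chebyshev's inequality and (5), the squared separation is of order $r^2\delta^4=L^{-13}\omega/B$.

The better of the two pairs gives the claim. ∎

### S.2.6. Proof of Theorem 4.2 and Corollary 4.1

At most $B$ silos ever write. Their datasets are i.i.d., so the protocol can be simulated by handing the $i$th dataset to the $i$th distinct writer. It thus uses at most $N\min(M,B)$ records. Comparing two constant Bernoulli means, with $f\equiv1$ and $\pi\equiv1/2$, gives
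$$\sup_{P\in\mathcal P_0}P\Big[\{\hat\psi-\Psi(P)\}^2\ge\frac{c}{1+N\min(M,B)}\Big]\ge\frac13. \tag{16}$$
This proves (i).

For (ii), put $\Lambda=L^{14}$ and take $C_1$ large in terms of $\gamma$. If $B_*\le ML^{C_1-1}$, then $B\le M/L$ and (i) applies. Otherwise, enlarge $B$ to $B\vee M$, which is still at most $B_*L^{1-C_1}$. One of the last two terms of $B_*$ is then at least $B_*/3$.

If $k_*\ge B_*/3$, take $k=k_*/\Lambda$. Each of $nk^{-2s}$, $k/N$ and $k/B$ is at least $\Lambda$.

If $n(N\vee k_\circ)^{-2\gamma}\ge B_*/3$, take $k=(N\vee k_\circ)\Lambda$, which is at most $k_*/\Lambda$. Each of $nk^{-2s}$, $k/N$ and $nk^{-2\gamma}/B$ is at least $\Lambda$. Since $B\le nk_\circ^{-2\gamma}=\sqrt{nk_\circ}$, also $nk/B^2\ge\Lambda$.

In both cases, rounding $k$ to a resolution leaves $10NL\le k\le n$ and $n\rho_k\ge c\Lambda$. Proposition S.5 proves (ii), with $t_n=c\sqrt L$.

For the corollary, let $s\ge1$, so that $k_*\le\sqrt n$ and $\gamma\ge1/2$. If $N\ge k_*L^6$, use the last statement of Theorem 4.1. Otherwise $M\ge k_*/L^6$ and $nN^{-2\gamma}\le M$, so $B_*\le3ML^6$. If $s<1$ and $M=N=\sqrt n$, Theorem 4.2(ii) applies with $B_*\ge k_*=Mn^{(1-s)/(2s)}$. ∎

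### S.2.7. Proof of Theorem 4.3

For the lower bound, (16) supplies the term $1/n$. It also covers every $k<10NL$, where $\rho_k\le10L/n$. Proposition S.5 covers the remaining resolutions.

For the upper bound, $g$ is known. At each resolution $k$, let $e(x)$ list an $L^2(g)$-orthonormal basis of the orthogonal complement of $\mathcal V_{k/2^d}$ in $\mathcal V_k$, or of $\mathcal V_1$ when $k=1$. Choose its elements to be supported on single cubes of the coarser partition. Then
$$\mathbf a=Ee(X),\qquad \mathbf m=E[AYe(X)]$$
are the coefficient vectors of $a$ and $\mu$ at that resolution. By (2), $\|\mathbf a\|\le Ck^{-\alpha}$ and $\|\mathbf m\|\le Ck^{-\beta}$. The target is the sum of $\mathbf a^\top\mathbf m$ over resolutions, and those above $n$ contribute $O(n^{-s})$.

For a set $S$ of records, let $\mathbf a_S,\mathbf m_S$ be the corresponding sample means. They have dimension $O(k)$ and covariance at most $CI/|S|$. For disjoint $S,S'$, the product $\mathbf a_S^\top\mathbf m_{S'}$ is unbiased, with variance at most
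$$C\Big\{\frac{k^{-2\beta}}{|S|}+\frac{k^{-2\alpha}}{|S'|}+\frac{k}{|S||S'|}\Big\}.$$
Fix disjoint sets $S_1,S_2$ of $\nu=\lfloor B/L^3\rfloor$ records each, and let $S_3$ contain the rest. The holders of $S_1$ and $S_2$ post their contributions to the sample means, which are $O(1)$ numbers per record. Each of the following estimates of $\mathbf a^\top\mathbf m$ then needs at most one further number from each silo.

1. Use zero. The squared error is at most $Ck^{-2s}$.
2. Split each silo into halves, form the product across halves, and average over silos. The variance is at most $C\{1/n+k/(nN)\}$.
3. Use $S_1$ for the rougher nuisance and $S_3$ for the smoother one. The variance is at most $C\{1/n+k^{-2\gamma}/\nu+k/(n\nu)\}$.
4. Use $\mathbf a_{S_1}^\top\mathbf m_{S_3}+\mathbf a_{S_3}^\top\mathbf m_{S_2}-\mathbf a_{S_1}^\top\mathbf m_{S_2}$. Its error is
$$\mathbf a_{S_1}^\top(\mathbf m_{S_3}-\mathbf m)+(\mathbf a_{S_3}-\mathbf a)^\top\mathbf m_{S_2}-(\mathbf a_{S_1}-\mathbf a)^\top(\mathbf m_{S_2}-\mathbf m),$$
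with second moment at most $C\{1/n+k/(n\nu)+k/\nu^2\}$.

The choice with the smallest bound has mean squared error at most $CL^6(1/n+\rho_k)$. Summing over the $O(L)$ resolutions by Minkowski's inequality gives $CL^8\rho$. All numbers involved are polynomially bounded in $n$, so $O(L)$ bits each make rounding negligible. The total cost is $O\{(M+\nu)L^2\}$, which is at most $B$ for large $n$. ∎
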